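# Information Complexity of Closed-Form Benders Cuts for the Uncapacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Balinski cut for the uncapacitated facility location problem is Pareto-optimal, although it comes from a formula and requires no choice of core point. This paper determines what is lost by using any such formula. The setting is a decomposition method with unlimited computing power that learns the shipping costs only through aggregated Benders cuts at integer points. There are $m$ plants, costs are real, and the number of customers is unrestricted. Suppose that each customer's dual variables are a fixed homogeneous function of the open plants and that customer's costs. For $\alpha$ bounded away from 1, $2^{\Theta(\sqrt{m/\alpha})}$ cuts are then necessary in the worst case, and sufficient, to obtain a lower bound within a factor $\alpha$ of the linear programming bound. Both estimates allow randomization and hold up to polynomial factors. The necessity persists when the method may choose among $2^{m/50}$ formulas. In contrast, $O(m^3)$ Magnanti–Wong cuts with adaptively chosen core points attain the full linear programming bound. Thus two families of Pareto-optimal cuts can differ superpolynomially in the information they carry.

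**Keywords**—Integer programming, Facility location, Decomposition, Pareto-optimal cuts, Information complexity

## 1. INTRODUCTION

A firm that designs a distribution system often has a short list of possible plant sites and a very long list of customers or demand scenarios. The Uncapacitated Facility Location Problem (UFLP) models the choice of sites. Benders (1962) decomposition suits this situation because each of its cuts summarizes all the customers in one inequality.

The UFLP subproblem usually has many optimal dual solutions, and a long line of research concerns which one to use. Balinski (1965) gave a formula that strengthens the natural cut. Magnanti and Wong (1981) obtained undominated, or Pareto-optimal, cuts from a second linear program built around a core point. Watson and Rogers (2007) proved that the Balinski cut is already Pareto-optimal. They concluded that the second program can be omitted, and asked whether this cut or a variant could compete with methods based on Lagrangian bounds. Pearce and Forbes (2017) derived Pareto-optimal cuts analytically for a related model. Other computational work favors moving the reference point during the solution process: Papadakos (2008) updated the core point, and Fischetti et al. (2017) separated stabilized fractional points.

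Lower bounds that apply to every way of using the subproblem belong to information complexity. Nemhauser and Wolsey (1978) proved such bounds for general submodular functions by hiding a good set. Klein and Young (1999) treated Dantzig–Wolfe methods, and Basu et al. (2023) treated general mixed-integer convex problems. Shipping cost functions are closely related to coverage functions. Chakrabarty and Huang (2012) studied the reconstruction and testing of these from function values, and Balkanski et al. (2017) built coverage functions that agree on small sets. None of these results covers an arbitrary dual selection formula, whose cuts may reveal much more than function values.

In this paper, cut formulas are compared by the number of cuts that the best possible method needs in the worst case. Cuts are aggregated over the customers, are generated at integer points, and are the method's only access to the shipping costs. The number of customers is unrestricted.

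For every fixed $\alpha>1$, all formulas that treat the customers separately and homogeneously turn out to need $2^{\Theta(\sqrt m)}$ cuts to come within a factor $\alpha$ of the linear programming bound. This includes the natural cut, the Balinski cut, and the Magnanti–Wong cut with core points fixed in advance. When the core point may be chosen after earlier cuts have been seen, $O(m^3)$ cuts suffice. In this setting, therefore, no such formula can replace the choice of a core point.

The model is described in Section 2. The lower bound is proven in Section 3, and upper bounds follow in Section 4. Moving core points are treated in Section 5, and Section 6 contains a summary and open questions.

## 2. THE LOCATION MODEL AND DECOMPOSITION METHODS

Let $N=\{1,\dots,m\}$, $m\ge2$, be the plants, with fixed costs $f_i\ge0$. Let $c_{ij}\ge0$ be the cost of serving customer $j\in\{1,\dots,n\}$ from plant $i$. Write $y(A)=\sum_{i\in A}y_i$ and $u^+=\max\{u,0\}$. A set of plants is identified with its incidence vector, and two sets *miss* each other if they are disjoint. For $y$ in $P=\{y\in[0,1]^m: y(N)\ge1\}$, the shipping cost is given by:

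**Problem PS**

$$C(y)=\min\Big\{\sum_{i,j}c_{ij}x_{ij}:\ \sum_i x_{ij}=1,\ \ 0\le x_{ij}\le y_i\Big\}.\tag{1}$$

Put $F(y)=f\cdot y+C(y)$. Let OPT be the minimum of $F$ over nonempty sets of plants, and let LP be its minimum over $P$. An instance is called *LP-solvable* if $F$ has a unique minimizer over $P$ and this minimizer is integer.

The canonical representation of $C$ (Cornuéjols et al. (1980)) will be used throughout. Let $A_j(t)=\{i:c_{ij}\le t\}$. For $A\ne N$, let the *weight* $\mu(A)$ be the length of $\{t\ge0:A_j(t)=A\}$, summed over $j$. Set $\mu(N)=0$. When the cheapest plants are used first, the share of customer $j$ served at a cost above $t$ is $(1-y(A_j(t)))^+$. Integration over $t$ gives

$$C(y)=\sum_A\mu(A)\,(1-y(A))^+,\qquad C(S)=\sum_{A\cap S=\emptyset}\mu(A).\tag{2}$$

For a nonempty set $S$ of open plants, the dual of Problem PS separates by customer.

**Problem DSj**

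$$\max_{v_j}\ v_j-\sum_{i\in S}(v_j-c_{ij})^+.\tag{3}$$

The optimal solutions form the interval from the smallest to the second smallest of the costs $c_{ij}$, $i\in S$, counted with multiplicity. The right endpoint is infinite if $|S|=1$. With $w_{ij}=(v_j-c_{ij})^+$, any optimal choice gives the cut

$$z\ge\sum_j v_j+\sum_i\Big(f_i-\sum_j w_{ij}\Big)y_i.\tag{4}$$

This cut is tight at $S$, so it reveals $C(S)$.

The natural cut takes the left endpoint of the interval. The Balinski cut takes the larger of that endpoint and the second smallest of all $m$ costs of customer $j$. The Magnanti–Wong cut uses a *core point* $y^o$ in the interior of $P$ and takes the smallest solution of:

**Problem POj**

$$\max\Big\{v_j-\sum_i y_i^o(v_j-c_{ij})^+:\ v_j\text{ is optimal for Problem DSj}\Big\}.\tag{5}$$

**Definition 1.** A *cut formula* is a function $v(S,c)$ that assigns an optimal solution of Eq. (3) to each nonempty $S$ and each cost column $c\in\mathbb R^m_+$, and that satisfies $v(S,tc)=t\,v(S,c)$ for $t\ge0$. A *menu* is a finite nonempty set of cut formulas, fixed for each $m$ independently of the instance.

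Homogeneity says that the unit of money is irrelevant. The natural and Balinski rules are cut formulas. So is Eq. (5) when $y^o$ is any fixed function of $S$.

**Definition 2.** A *decomposition method* knows $m$ and $f$. It repeatedly makes a *request*, consisting of a nonempty set $S$ and a formula from its menu, and receives the $m+1$ coefficients of Eq. (4). Its requests and output may be arbitrary measurable functions of earlier answers and random choices. It *attains the factor* $\alpha\ge1$ if, on every instance, it outputs with probability at least $2/3$ a number $\beta$ with

$$\mathrm{LP}/\alpha\le\beta\le\mathrm{OPT}.\tag{6}$$

Two standard inequalities will be needed. By Hoeffding's inequality, a sum of $g$ independent variables, each confined to an interval of length $L$, deviates from its mean by $u$ or more in a given direction with probability at most $\exp(-2u^2/(gL^2))$. By Chernoff's inequality, a binomial variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$.

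A customer of *type* $A$ and *demand* $d$ has cost $0$ from the plants in $A$ and cost $d$ from the others. For $A\neq N$, it adds $d$ to $\mu(A)$.

The conventional master problem minimizes the maximum of the cuts over nonempty sets of plants. The following elementary example provides a baseline for it.

**Proposition 1.** For $m=2g+1$, there is an LP-solvable instance on which the conventional master needs at least $e^{g/288}$ Balinski cuts to reach $\frac{23}{24}\mathrm{LP}$.

**Proof.** Take a hub $h$ with fixed cost $7g$, and $g$ pairs of plants with fixed cost 2 per plant. Each pair $\{a,b\}$ has three customers of demand 3, of types $\{h,a\}$, $\{h,b\}$ and $\{a,b\}$. The first two types give $F(y)\ge gy_h+\sum_{i\ne h}(3-y_i)$. Hence the unique minimizer opens every plant except the hub, and $\mathrm{LP}=4g$.

Each cost column has two zeros. The Balinski cut at $S$ is therefore $f\cdot y$ plus a term $3(1-y(A))$ for each type $A$ that misses $S$.

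Evaluate this cut at a random point that closes the hub and independently opens a uniform nonempty subset of each pair. The fixed cost of a pair has mean $8/3$, and its three possible terms have means $1$, $1$ and $-1$. The third term is present whenever the first two are. Each pair thus contributes a number in $[1,5]$ with mean at most $11/3$. By Hoeffding's inequality, the cut reaches $23g/6$ with probability at most $e^{-g/288}$. Every point must be brought to that level by some cut. ∎

## 3. A LOWER BOUND FOR EVERY CUT FORMULA

For a request $\sigma$, let $\Phi_\sigma(A)=(v,w_1,\dots,w_m)$ be the dual variables of a customer of type $A$ and demand 1. This vector is called the *signature* of $A$. By homogeneity, an instance with demands $d_A$ answers $\sigma$ by revealing just $\sum_A d_A\Phi_\sigma(A)$. The only further property of formulas to be used is immediate from Eq. (3):

$$\Phi_\sigma(A)=0\quad\text{if }A\text{ contains at least two of the plants opened by }\sigma.\tag{7}$$

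For a sequence $\mathcal Q$ of requests, $\Phi_{\mathcal Q}(A)$ denotes the concatenated signatures.

The plan is to conceal a few important customers among many others. Requests that open many plants will overlook the important customers because of Eq. (7). Requests that open few plants will be too few to distinguish them from combinations of the others.

Fix a menu of at most $2^{m/50}$ formulas, and let $m$ exceed a sufficiently large absolute constant. Call a set *small* if it has at most $m/1000$ elements. Let $\Psi(A)$ be the concatenation of $\Phi_\sigma(A)$ over all possible requests that open a small set.

**Lemma 1.** There is a partition $N=R\cup D$ with $|R|,|D|\ge m/3$ and the following property. Call $A$ a *decoy* if $|A\cap R|\ge m/12$. Then for every small $K$, the vector $\Psi(K\cup D)$ is a linear combination of vectors $\Psi(A)$ of decoys $A\supseteq K$.

**Proof.** The entropy bound for binomial sums shows that there are at most $e^{0.008m}$ small sets. Thus $\Psi$ has at most $(m+1)2^{m/50}e^{0.008m}$ coordinates. For each small $K$, select sets whose vectors form a basis of the span of

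$$\{\Psi(A):\ A\supseteq K,\ |A|\ge m/3\},$$

choosing them from this same collection. At most $(m+1)e^{0.03m}$ sets are selected altogether.

Put each plant in $R$ independently with probability $1/2$. A selected set $A$ has $|A\cap R|<|A|/4$ with probability at most $e^{-|A|/8}\le e^{-m/24}$. Since $1/24>0.03$, with probability tending to 1 all selected sets are decoys and $|R|,|D|\ge m/3$. In that event, $K\cup D$ belongs to the collection displayed for $K$. ∎

Fix this partition. Lemma 1 has the following consequence.

> **(H)** If $K$ is small and contains at least two plants of every non-small set opened in $\mathcal Q$, then $\Phi_{\mathcal Q}(K\cup D)$ lies in the span of the decoy signatures.

Indeed, the combination in Lemma 1 is correct for the small requests. For the other requests, both of its sides vanish by Eq. (7).

The hard instances can now be described. The fixed costs are 1 on $R$ and $m$ on $D$. Give the subsets of $N$ distinct positive integer labels $h(A)$, with the decoys receiving the highest labels. For a family $\mathcal F$ of sets, the random instance $I(\mathcal F)$ has one customer of each type $A\in\mathcal F$, with demand

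$$d_A=M^{h(A)}\xi_A.\tag{8}$$

Here the $\xi_A$ are independent and uniform on $[1,2]$, and $M\ge m$ is chosen below. Let $\mathcal F_0$ be the family of all decoys.

Given $\mathcal Q$, scan the decoys in decreasing order of label. Keep a decoy if its signature $\Phi_{\mathcal Q}$ is outside the span of those already kept. The resulting family $\mathcal B(\mathcal Q)$ has at most $(m+1)|\mathcal Q|$ members. Say that $\mathcal F$ is *hidden from* $\mathcal Q$ if it contains $\mathcal B(\mathcal Q)$ and all its signatures lie in the span of the decoy signatures. In particular, $\mathcal F_0$ is always hidden.

**Lemma 2.** Suppose that $\mathcal F$ is hidden from a fixed sequence $\mathcal Q$. Then the total variation distance between the answers to $\mathcal Q$ under $I(\mathcal F)$ and under $I(\mathcal F_0)$ tends to zero as $M\to\infty$.

**Proof.** Write $\mathcal B=\mathcal B(\mathcal Q)$. The signature of any $A\in\mathcal F\setminus\mathcal B$ is a combination of signatures of members of $\mathcal B$ with higher labels. For a decoy, this follows from the order of the scan. For any other set, it holds because all decoys have higher labels.

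Express $\sum_A d_A\Phi_{\mathcal Q}(A)$ in the basis given by $\mathcal B$, and divide the coordinate of each $B\in\mathcal B$ by $M^{h(B)}$. The result is $\xi_B+\eta_B$, where $\eta_B=O(1/M)$ depends only on the $\xi_A$ with $A\notin\mathcal B$. Conditionally on those variables, the rescaled vector is uniform on a translate of $[1,2]^{\mathcal B}$ by $O(1/M)$. Its law therefore tends in total variation to the uniform law on $[1,2]^{\mathcal B}$. The same holds for $\mathcal F_0$, with the same change of coordinates. ∎

**Theorem 1.** Let $m$ be sufficiently large, let the menu contain at most $2^{m/50}$ formulas, and put

$$Q(\alpha)=\Big\lfloor m^{-2}\exp\big(\sqrt{m/\alpha}\,/6000\big)\Big\rfloor .$$

a) For every $\alpha\ge1$, a decomposition method that attains the factor $\alpha$ needs at least $Q(\alpha)$ cuts in the worst case.

b) Suppose that on every LP-solvable instance a decomposition method finds, with probability at least $2/3$, a set $S$ with $F(S)\le\frac12\sqrt m\,\mathrm{OPT}$. Then it needs at least $Q(1)$ cuts in the worst case over those instances.

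**Proof.** Take $\alpha=1$ for part b). We may assume that $Q=Q(\alpha)\ge1$. Suppose that a method succeeds within $Q$ requests. By padding or truncating its runs, we may suppose that it always makes exactly $Q$. Put $k=\lfloor\sqrt{m/\alpha}/3\rfloor$. Then

$$k\ge1,\qquad 2k+1\le m/1000,\qquad Qe^{-k/2000}\le2/m^2.\tag{9}$$

*Adaptive requests.* The *verdict* of a run is the truth value of $\beta>k$ in part a), and the output set in part b). A *record* consists of a request sequence and a verdict. The probability of a given record is the expectation of a $[0,1]$-valued function of the answers to its requests.

There are finitely many records and families. Hence $M$ can be fixed so that every distance in Lemma 2 is at most $0.01$ divided by the number of records. Let $\pi(\tau)$ be the probability of record $\tau$ on $I(\mathcal F_0)$. For any random family $\mathcal F$, the probability of failure on $I(\mathcal F)$ is then at least

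$$\sum_\tau\pi(\tau)\Pr\big[\mathcal F\text{ is hidden from }\tau\text{ and the verdict of }\tau\text{ is wrong for }\mathcal F\big]-0.01.\tag{10}$$

Here "wrong" means wrong for all demands allowed by Eq. (8).

*Instances with a cheap solution.* Choose a uniform $k$-subset $T$ of $R$, and let $\mathcal F_T$ consist of the decoys that meet $T$. Then $\mathrm{OPT}\le F(T)=k$.

A given decoy misses $T$ with probability at most $e^{-k/12}$. Thus $\mathcal F_T$ is hidden from any fixed $\mathcal Q$, except with probability at most $(m+1)Qe^{-k/12}=O(1/m)$.

*Instances with a high bound.* Put $r=\lfloor\alpha k\rfloor+1$. Choose disjoint $2k$-subsets $K_1,\dots,K_r$ of $N$ uniformly, which is possible because $2kr\le4\alpha k^2\le m$. Add the sets $K_l\cup D$ to $\mathcal F_0$.

Every demand is at least $m\ge r$. So even if some of the added sets coincide, every $y\in P$ satisfies

$$F(y)\ge y(R)+m\,y(D)+\sum_{l=1}^r\big(1-y(K_l\cup D)\big)\ge r>\alpha k.\tag{11}$$

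Split each $K_l$ randomly into two $k$-subsets. If $K_l$ contains at most one plant of a non-small set $S$, then one of these halves misses $S$. This has probability at most $2e^{-k/1000}$. By (H) and Eq. (9), the family is hidden from any fixed $\mathcal Q$, except with probability at most $2rQe^{-k/1000}=O(1/m)$.

*Part a).* The verdict $\beta>k$ is wrong for the first kind of instance, and the verdict $\beta\le k$ is wrong for the second. One of these verdicts has $\pi$-probability at least $1/2$. By Eq. (10), the method fails with probability at least $0.49-O(1/m)>1/3$ on one of the two kinds. This is a contradiction.

*Part b).* Choose $T=\{t_1,\dots,t_k\}$ as before. Then choose disjoint $2k$-subsets $K_1,\dots,K_{2k}$ of $N\setminus T$ uniformly. Let $\mathcal F$ consist of $\mathcal F_T$ and the sets

$$A_l=K_l\cup\{t_{\lceil l/2\rceil}\}\cup D,\qquad l=1,\dots,2k.$$

A non-small set has at least $m/2000$ plants outside $T$. It therefore meets a given $K_l$ in at most one plant with probability at most $2e^{-k/2000}$. Apply (H) to the small sets $K_l\cup\{t_{\lceil l/2\rceil}\}$, and use the estimate for $\mathcal F_T$. It follows that $\mathcal F$ is hidden from any fixed $\mathcal Q$ with probability $1-O(1/m)$.

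These instances are LP-solvable. Indeed, $F(T)=k$, while

$$F(y)\ge y(R)+m\,y(D)+\tfrac12\sum_l(1-y(A_l))\ge k+\tfrac12\,y(N\setminus T).$$

Every minimizer is thus supported on $T$. For such $y$,

$$F(y)\ge y(T)+\sum_l(1-y(A_l))=2k-y(T),$$

which forces $y=T$.

An acceptable output $S$ has $F(S)\le m/6$. Hence $S\subseteq R$ and $|S|\le m/6$, so $N\setminus S$ is a decoy. This decoy must be absent from $\mathcal F_T$, since it would cost $S$ at least $m$. It therefore misses $T$, which for a fixed $S$ has probability at most $e^{-k/12}\le 2/m^2$. Eq. (10) now gives a failure probability of at least $0.99-O(1/m)$, a contradiction. ∎

Two features of the construction can be relaxed. First, for exact optimization or for $\alpha=1$, the formulas may also depend on $f$. Give every plant the fixed cost $m$, and add a customer of type $\{i\}$ and demand $m-1$ for each $i\in R$. This changes $F$ by a constant and each cut by a known vector.

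Second, rational demands suffice when the signatures are rational. Let $\Delta$ be a common denominator of the finitely many basis coefficients in Lemma 2. Draw $d_A$ uniformly from the multiples of $\Delta^{-h(A)}$ in $[M^{h(A)},2M^{h(A)}]$. The translations in that proof then preserve the grids, and the proof applies as before.

## 4. EFFICIENT USE OF BALINSKI CUTS

Watson and Rogers (2007) observed that a Balinski cut ignores interactions between plant closings. These interactions can be recovered by subtracting cuts from one another, which the conventional master never does. The two methods of this section use only the values $C(S)$, so they work with every cut formula.

The first method builds inequalities of the form

$$z\ge\ell_{\mathcal A}(y)=f\cdot y+\sum_{A\in\mathcal A}\mu(A)(1-y(A)).\tag{12}$$

By Eq. (2), $\ell_{\mathcal A}\le F$ on $P$ for every family $\mathcal A$. Case 1 of the proof below uses the random-union argument of Hunter et al. (2024), which builds on Alon and Frankl (1985).

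**Theorem 2.** For every $\alpha_0>1$, there is a constant $\kappa$ with the following property. For every cut formula and every $\alpha\ge\alpha_0$, some decomposition method attains the factor $\alpha$ with at most $m^\kappa2^{\kappa\sqrt{m/\alpha}}$ cuts. Its output never exceeds OPT.

**Proof.** Implied constants depend only on $\alpha_0$. Put $\gamma_0=\sqrt{\alpha_0}$ and $\gamma=\alpha/\gamma_0\ge\gamma_0$. Fix $\varepsilon\in(0,1/8)$ with $(1+\varepsilon)(1+2\varepsilon)\le\gamma_0(1-4\varepsilon)$. Define

$$p=(1-1/\gamma_0)^{2\gamma_0},\qquad \delta=\tfrac12(e^{-1/\gamma_0}-e^{-1}),\qquad a=\lceil\gamma\rceil,$$

$$r=\big\lceil\sqrt{m/\gamma}+4\ln(m/\varepsilon)\big\rceil,\qquad s=\lceil2r/p\rceil,\qquad s'=\lceil s/\delta^2\rceil .$$

Both $s$ and $s'$ are $O(r)$.

To prove a target bound $\lambda>0$, the method keeps a list of *candidates*. Initially these are all nonempty $T$ with $f\cdot T<\lambda$. A candidate is deleted only when $F(T)\ge\lambda$ has been established, so an empty list proves $\mathrm{OPT}\ge\lambda$.

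*One round.* Let $\bar y\in P$ be the average of the current candidates.

1. Draw $B_1,\dots,B_s$ independently, each as the union of $a$ independent uniform candidates.
2. Draw $Z_1,\dots,Z_{s'}$ independently, each containing plant $i$ independently with probability $1-e^{-\bar y_i}$.
3. Let $\mathcal A$ consist of the sets that pass two tests. The first is to miss at least $r$ of the $B_l$. The second is to miss at least $(e^{-1}+\delta)s'$ of the $Z_l$.
4. Delete every candidate $T$ with $\ell_{\mathcal A}(T)\ge\lambda$. Also, for each union $U$ of $r$ of the $B_l$ with $C(U)\ge\lambda$, delete every candidate contained in $U$.

The second deletion is valid because $C(T)\ge C(U)$ for $T\subseteq U$.

A round needs at most $(m+1)2^{s+s'}$ cuts. To see this, let $J$ index a subcollection of the drawn sets that includes at least $r$ of the $B_l$. Let $U_J$ be its union, which is nonempty. By Eq. (2) and inclusion–exclusion, the sets $A$ that miss exactly the drawn sets indexed by $J$ have total weight

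$$\sum_{J'\supseteq J}(-1)^{|J'\setminus J|}\,C(U_{J'}).\tag{13}$$

Replacing $U_{J'}$ by $U_{J'}\cup\{i\}$ gives the weight of those among them that omit $i$. These numbers determine $\ell_{\mathcal A}$.

*Progress in a round.* Suppose that $\lambda\le(1+\varepsilon)\mathrm{LP}/\alpha$. We show that the expected fraction of candidates deleted is at least some $\rho=2^{-O(r)}$. Let $E$ be the event that every union $U$ of $r$ of the $B_l$ has $C(U)<\lambda$.

*Case 1: $\Pr[E]\le1-2\varepsilon$.* Call a set *poor* if it contains at most a fraction

$$\varphi=(\varepsilon2^{-m-s})^{1/(ar)}$$

of the candidates. A specified union of $r$ of the $B_l$ equals a specified poor set with probability at most $\varphi^{ar}$. There are at most $2^s$ unions and $2^m$ poor sets, so some union is poor with probability at most $\varepsilon$.

With probability at least $\varepsilon$, therefore, a union that is not poor has $C(U)\ge\lambda$. The expected fraction deleted is at least $\varepsilon\varphi$. This is $2^{-O(r)}$ because $m/(ar)\le r$.

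*Case 2: $\Pr[E]>1-2\varepsilon$.* Call $A$ *light* if $\bar y(A)\le1/\gamma$, and *heavy* if $\bar y(A)>1$. Put

$$G=f\cdot\bar y+\sum_{A\text{ light}}\mu(A)(1-\bar y(A)).$$

The point $y'$ with $y'_i=\min\{1,\gamma\bar y_i\}$ lies in $P$ and satisfies $(1-y'(A))^+=(1-\gamma\bar y(A))^+$. Hence $\mathrm{LP}\le F(y')\le\gamma G$. By the choice of $\varepsilon$,

$$(1-4\varepsilon)G\ge(1+2\varepsilon)\lambda.\tag{14}$$

A light set misses a uniform candidate with probability at least $1-1/\gamma$. It therefore misses each $B_l$ with probability at least $(1-1/\gamma)^{2\gamma}\ge p$. By Chernoff's inequality, it fails the first test with probability at most $e^{-r/4}\le\varepsilon$.

Any set $A$ misses $Z_l$ with probability $e^{-\bar y(A)}$. By Hoeffding's inequality, a light set fails the second test with probability at most $e^{-2s}\le\varepsilon$. Likewise, a heavy set passes it with probability at most $e^{-2s}$.

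On $E$, the sets that pass the first test have total weight at most $2^s\lambda$, because each misses one of the unions $U$. The second test is independent of the $B_l$. Thus the heavy sets contribute at least $-me^{-2s}2^s\lambda\ge-\varepsilon\lambda$ to the expectation of $\mathbf 1_E\,\ell_{\mathcal A}(\bar y)$. Sets that are neither light nor heavy contribute nonnegative amounts. With Eq. (14),

$$\mathbb E[\mathbf 1_E\,\ell_{\mathcal A}(\bar y)]\ge(1-4\varepsilon)G-\varepsilon\lambda\ge(1+\varepsilon)\lambda.\tag{15}$$

Let $T$ be an independent uniform candidate, and put $Y=\mathbf 1_E\,\ell_{\mathcal A}(T)$. Since $\ell_{\mathcal A}$ is affine, $\mathbb EY\ge(1+\varepsilon)\lambda$. Also $Y\le\lambda+2^s\lambda$ always. Hence $\Pr[Y\ge\lambda]\ge\varepsilon2^{-s}$, and the expected fraction deleted is at least $\varepsilon2^{-s}$.

Take $\rho=\varepsilon\min\{\varphi,2^{-s}\}$. After $\lceil2m/\rho\rceil$ rounds, the expected number of candidates is at most $2^me^{-2m}<1/3$. The list is then empty with probability at least $2/3$.

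*Choice of target.* Use $m$ cuts to compute $H=\min_iF(\{i':f_{i'}\le f_i\})$. Taking $i$ to be the most expensive plant of an optimal solution shows that $\mathrm{OPT}\le H\le m\,\mathrm{OPT}$. If $H=0$, output 0.

Otherwise, run the procedure for each of the $O(\log m)$ targets $\lambda=(1+\varepsilon)^lH/m\le H$, $l=0,1,\dots$. Output the largest of $H/m$ and the targets proven. If $H/m<\mathrm{LP}/\alpha$, then some target lies between $\mathrm{LP}/\alpha$ and $(1+\varepsilon)\mathrm{LP}/\alpha$, and it is proven with probability at least $2/3$.

The total number of cuts is $m^{O(1)}2^{O(r)}=m^{O(1)}2^{O(\sqrt{m/\alpha})}$. ∎

The factor $\alpha=1$ can be reached with a slightly larger exponent. The method moves from a set of open plants to one of its negative neighbors, that is, it closes one plant at a time. It searches among points whose coordinates lie in $\{0\}\cup[1/d,1]$. Randomized search over such relaxed domains, for explicitly given linear programs, is due to Brakensiek and Guruswami (2019).

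**Theorem 3.** With any cut formula, $2^{O(\sqrt{m\log m})}$ cuts suffice to find, with probability at least $2/3$, a point $y\in P$ with $F(y)\le\mathrm{OPT}$, together with its value. This attains the factor 1 and solves LP-solvable instances.

**Proof.** Let $d=1+\lceil\sqrt{m/\ln m}\,\rceil$. A *pass* starts from $S=N$ and repeats the following step while $|S|\ge d$.

Obtain $C(S\setminus V)$ for all $V\subseteq S$ with $|V|<d$. For $W\subseteq S$ with $|W|<d$, inclusion–exclusion gives the total weight of the sets $A$ with $A\cap S=W$:

$$\mu_S(W)=\sum_{V\subseteq W}(-1)^{|W\setminus V|}C(S\setminus V).$$

This is the interaction cost of closing the plants in $W$. The convex function

$$g(y)=\sum_{i\in S}f_iy_i+\sum_{W\subseteq S,\ |W|<d}\mu_S(W)(1-y(W))^+\tag{16}$$

is now known. It satisfies $g(T)\le F(T)$ for nonempty $T\subseteq S$. It equals $F$ on the box $[1/d,1]^S$, which lies in $P$ when the other coordinates are zero.

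Record a minimizer $y^*$ of $g$ on this box. Take a subgradient $u$ of $g$ at $y^*$ that certifies optimality. Then $u_i>0$ implies $y_i^*=1/d$, and $u_i<0$ implies $y_i^*=1$. If $u$ has no positive entry, end the pass. Otherwise remove one plant from $S$, choosing $i$ with probability proportional to $u_i^+$.

If the pass reaches $|S|<d$, evaluate and record all nonempty subsets of $S$.

Fix an optimal set $T$. If $T\subseteq S$ and $F(y^*)>\mathrm{OPT}$ at some step, then

$$0>g(T)-g(y^*)\ge u\cdot(T-y^*)\ge\sum_{i\in T}u_i^+-\frac1d\sum_{i\in S}u_i^+.$$

So the pass continues, and it removes a plant of $T$ with probability below $1/d$. Consequently, a pass records a point of value at most OPT with probability at least $(1-1/d)^m\ge4^{-m/d}$.

Make $\lceil2\cdot4^{m/d}\rceil$ independent passes and return the best recorded point. Each pass uses $m^{O(d)}$ cuts, which gives the stated total. On an LP-solvable instance, the optimal solution is the only point of $P$ with value at most OPT. ∎

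## 5. PARETO-OPTIMAL CUTS WITH MOVING CORE POINTS

Now let a request name a set $S$ and any core point $y^o$, and let the answer be the cut obtained from Problem POj. Cuts are still aggregated and are still generated at integer points.

Call $y^o$ *generic* if $y^o(A)\ne1$ for every $A$. The objective in Eq. (5) is concave, with right derivative $1-y^o(A_j(t))$ at $t$. For generic $y^o$ and $t\ge0$, it follows that $t<v_j$ in exactly two situations:

- $A_j(t)$ misses $S$;
- $A_j(t)$ contains exactly one plant of $S$, and $y^o(A_j(t))<1$.

The number $w_{qj}$ is the length of $\{t\in[0,v_j):q\in A_j(t)\}$. For every open plant $q\in S$, the cut therefore reveals

$$\sum_jw_{qj}=\sum_{A:\ A\cap S=\{q\},\ y^o(A)<1}\mu(A).\tag{17}$$

This identity allows cuts at integer points to reproduce a cut at any fractional point. The rest of the next proof is the standard centerpoint method (see Basu and Oertel (2017)). It uses the theorem of Rado (1946): for every finite nonempty $X\subset\mathbb R^m$, there is a point $y$ in the convex hull of $X$ such that every closed halfspace containing $y$ contains at least $|X|/(m+1)$ points of $X$.

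**Theorem 4.** With adaptively chosen core points, a deterministic method finds a point $y\in P$ with $F(y)\le\mathrm{OPT}$, together with its value, from at most $2m^2(m+1)$ Magnanti–Wong cuts. This attains the factor 1 and solves LP-solvable instances.

**Proof.** Given $y\in P$, choose a generic core point $y^o$ so close to $y$ that $y^o(A)-1$ has the sign of $y(A)-1$ whenever the latter is nonzero. This choice does not depend on the costs. For $\mathcal A=\{A:y^o(A)<1\}$, Eq. (2) gives $\ell_{\mathcal A}(y)=F(y)$.

By Eq. (17), the cut at $S=\{q\}$ reveals the weight of the members of $\mathcal A$ that contain $q$. The cut at $S=\{1,\dots,q\}$ reveals the weight of the members whose least element is $q$. The cut at $S=N$ also reveals $\mu(\emptyset)=C(N)$. Thus $2m$ cuts determine $\ell_{\mathcal A}$.

Start with the list $X$ of all nonempty sets of plants. In each step, take a point $y$ given by Rado's theorem, determine $\ell_{\mathcal A}$, and delete every $T$ with $\ell_{\mathcal A}(T)\ge\ell_{\mathcal A}(y)$. This removes at least a fraction $1/(m+1)$ of the list. Since $2^me^{-m}<1$, the list is empty within $m(m+1)$ steps.

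At the step that deletes an optimal set $T$,

$$F(y)=\ell_{\mathcal A}(y)\le\ell_{\mathcal A}(T)\le\mathrm{OPT}.$$

Return the best of the points $y$. ∎

Problem POj is one-dimensional and easy to solve. Its value in Theorem 4 comes from the core point, through which the method directs the subproblem to the customers that currently matter. By Theorem 1, any method using polynomially many such cuts to attain the factor 1 must have more than $2^{m/50}$ core points at its disposal when $m$ is large.

## 6. SUMMARY AND FUTURE RESEARCH DIRECTIONS

The worst-case numbers of aggregated cuts at integer points are collected in Table 1. In this measure, and for a fixed factor $\alpha>1$, a change of cut formula can affect only the constant in the exponent. Freedom to move the core point makes the number of cuts polynomial.

**Table 1.** Cuts needed to reach $\mathrm{LP}/\alpha$ with $m$ plants and an unrestricted number of customers

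| Cuts | Method | Fixed $\alpha>1$ | $\alpha=1$ |
|---|---|---|---|
| Balinski | Conventional master | $2^{\Omega(m)}$ if $\alpha\le24/23$ | $2^{\Omega(m)}$ |
| Any menu of at most $2^{m/50}$ formulas | Best possible | $2^{\Theta(\sqrt m)}$ | Between $2^{\Omega(\sqrt m)}$ and $2^{O(\sqrt{m\log m})}$ |
| Magnanti–Wong, moving core point | Theorem 4 | $O(m^3)$ | $O(m^3)$ |

These results count cuts and do not bound running time. In particular, the methods of Theorems 2 and 4 keep exponentially long lists.

The instances of Theorem 1 have exponentially many customers, with demands of very different sizes. Superpolynomially many customers are unavoidable. For each plant $q$, the function $S\mapsto C(\{q\})-C(S\cup\{q\})$ is a coverage function with at most $mn$ weighted elements. The algorithm of Chakrabarty and Huang (2012) reconstructs it from a number of values polynomial in $m$ and $n$.

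Three questions remain open. The first is the exact dependence on $n$. The second is whether the factor $\sqrt{\log m}$ in Theorem 3 is needed. The third is whether inequalities obtained by subtracting cuts, as in Eq. (13), are useful in computation.
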